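# Nearly Additive Security Games: Structure and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a non-additive security game can be solved through an additive one. The attacker chooses a base of a matroid, for instance any $k$ of $m$ targets, and the defender has identical resources that each cover one target. Every payoff function satisfies $|f(A\cup B)-f(A)-f(B)|\le\delta$ for disjoint sets that can be attacked together. We prove a Kalton–Roberts theorem for matroids: such a function is within $O(\delta\log 2h)$ of an additive one. Here $h$ is a packing index of the matroid, equal to $\min\{k,\lfloor m/k\rfloor\}$ in the standard model, and the order is sharp for every matroid of rank at least two. We also show that approximate equilibria of general-sum additive games are interchangeable up to a factor $\kappa^2$, where $\kappa$ measures how the ratio of the players' stakes varies. Consequently, a defender who plays an equilibrium of a suitable additive game loses $O(\kappa^2\delta\log 2h)$ against any true equilibrium attacker. No projection onto additive games improves the growth in $h$. In the standard model with $k\le m/2$, the least-squares *nearest additive game* has worst-case zero-sum error growing like $\delta\min\{k,\sqrt m\}$. This is optimal, up to a logarithmic factor, among methods using polynomially many payoff queries.

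## 1. Introduction

Most algorithms for security games assume that the payoff for a set of attacked targets is the sum of the payoffs for its members. With homogeneous resources, a Nash equilibrium can then be found in polynomial time, and equilibria are interchangeable (Korzhyk, Conitzer and Parr, 2011). Interchangeability extends to catcher-evader games (Li, Conitzer and Korzhyk, 2016). Without additivity, marginal probabilities no longer determine payoffs, and equilibrium computation is tied to optimization problems that are NP-hard in general (Wang and Shroff, 2017).

Clanin and Bhattacharya (2022) proposed replacing each payoff function by its least-squares additive fit and solving the resulting *nearest additive game*. They left open for which payoffs one can bound the error in the defender's equilibrium payoff (their Problem 3) and her loss from playing the resulting strategy (their Problem 4). They also asked for projection methods and for a classification of nearly additive games. There are two obstacles:

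- Interactions that are small one at a time may accumulate. Splitting an attack into single targets gives only the bound $(k-1)\delta$.
- In a general-sum game, an equilibrium strategy of a nearby game may perform badly against an equilibrium strategy of the true game.

The closest earlier result on the first obstacle is the theorem of Kalton and Roberts (1983): a nearly additive function on *all* subsets of a set is within a constant of an additive function. Feige, Feldman and Talgam-Cohen (2020) and Ho and Kania (2026), among others, improved the constant. Security payoffs, however, are given only on sets the attacker can afford, and there no absolute constant suffices. For functions on convex bodies, Brudnyi and Kalton (2000) proved a bound logarithmic in the dimension. Their hypothesis concerns every segment in the body, whereas our functions are defined only at vertices. Like theirs, our lower bound uses the entropy function of Ribe (1979).

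Chierichetti, Das, Dasgupta and Kumar (2015) showed that a nearly additive function on the full cube can be learned from polynomially many queries with error $O(\delta\sqrt m)$, and that this is nearly optimal. Our query lower bound adapts their hidden-set idea to equilibrium strategies.

This paper contains four results.

1. For every matroid of rank at least two, the Kalton–Roberts constant of its independent sets is $\Theta(\log 2h)$, where $h$ is its packing index (Theorem 1).
2. In additive games with a matroid attacker and a homogeneous defender, exchanging strategies between two profiles multiplies total regret by at most $\kappa^2$ (Theorem 2).
3. In this model, the best projection has error $O(\delta\log 2h)$ for Problems 3 and 4 in zero-sum games, and $O(\kappa^2\delta\log 2h)$ for Problem 4 in general-sum games. Every projection has error at least $\delta(\log h-5)/12$ on some zero-sum game (Theorem 3). Problem 3 admits no bound of this kind in general-sum games (Example 3).
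4. For a homogeneous attacker with $k\le m/2$, the error of the nearest additive game grows like $\delta\min\{k,\sqrt m\}$, and polynomially many queries can save at most a logarithmic factor (Theorems 4 and 5).

### 1.1. Security Game Formulation

Let $T$ be a set of $m$ targets. Let $M=(T,\mathcal I)$ be a loopless matroid with rank function $\operatorname{rk}$ and rank $k\ge1$. The attacker chooses a base $A$. The defender chooses any $D\subseteq T$ of size $k_d$, where $1\le k_d<m$. The uniform matroid gives the model of Clanin and Bhattacharya, and transversal matroids describe heterogeneous attacker resources.

All set functions are real-valued on $\mathcal I$ and vanish at $\emptyset$. We write $\|f\|=\max_{S\in\mathcal I}|f(S)|$ and identify $x\in\mathbb R^T$ with the additive function $x(S)=\sum_{t\in S}x_t$. Logarithms are to base 2, and all implied constants are absolute.

A game $G$ is specified by four set functions, with payoffs
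$$v_a(A,D)=U_a^c(A\cap D)+U_a^u(A\setminus D),\qquad v_d(A,D)=U_d^c(A\cap D)+U_d^u(A\setminus D).$$
The *stakes* $\Delta_a=U_a^u-U_a^c$ and $\Delta_d=U_d^c-U_d^u$ are positive on nonempty sets. The game is zero-sum if $U_d^c=-U_a^c$ and $U_d^u=-U_a^u$. We impose no signs on the four functions, since adding the same multiple of $|S|$ to both functions of a player only shifts that player's payoff by a constant.

**Assumption 1.** $\Delta_d\le\Delta_a\le\kappa\Delta_d$ on $\mathcal I$.

After rescaling the attacker's payoffs, every game satisfies this for some $\kappa\ge1$. Zero-sum games have $\kappa=1$.

**Definition 1.** The *synergy* of $f$ is
$$\delta(f)=\max\{|f(A\cup B)-f(A)-f(B)| : A\cap B=\emptyset,\ A\cup B\in\mathcal I\}.$$
The synergy of a game is the largest synergy of its four functions, in the units of Assumption 1. We put $\operatorname{dist}(f)=\min_x\|f-x\|$.

Since $\delta(f)\le3\operatorname{dist}(f)$, small synergy is necessary for being close to additive.

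**Definition 2.** The *packing index* $h=h(M)$ is the largest integer such that some $X\subseteq T$ has rank at least $h$ and contains $h$ disjoint bases of $M|X$.

The uniform matroid has $h=\min\{k,\lfloor m/k\rfloor\}$. The forests of a simple planar graph have $h\le2$.

**Definition 3.** A *projection* is a map $\Pi$ from set functions to additive functions such that $\Pi(-f)=-\Pi f$ and $\Pi(f+x)=\Pi f+x$ for all additive $x$. The game $\Pi G$ is obtained by applying $\Pi$ to each payoff function.

Projections need not be linear. Two will be important.

- The map $\Pi_2$ minimizes $\sum_{S\in\mathcal I}(f(S)-x(S))^2$. Thus $\Pi_2G$ is the nearest additive game.
- The map $\Pi_\infty$ minimizes $\|f-x\|$, which is a linear program in the table of payoffs. Ties are broken by Euclidean distance to the vector $(f(\{t\}))_{t\in T}$.

**Definition 4.** Let $(p,q)$ and $(\bar p,\bar q)$ be Nash equilibria of $G$ and of an additive game $\bar G$, with the attacker listed first. The *value error* is $|v_d(p,q)-\bar v_d(\bar p,\bar q)|$. The *strategy error* is $v_d(p,q)-v_d(p,\bar q)\ge0$.

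These are the quantities in Problems 3 and 4. Our bounds hold for every choice of the two equilibria.

## 2. Results

We use the following published facts.

**(F1)** A set function of synergy at most 1 on all subsets of a finite set is within 45 of an additive function (Kalton and Roberts, 1983).

**(F2)** A vector $n\in\mathbb Z_{\ge0}^T$ is a sum of $b$ indicator vectors of independent sets if and only if $n(X)\le b\operatorname{rk}X$ for all $X$. A set $X$ contains $b$ disjoint bases of $M|X$ if and only if $|X\setminus Y|\ge b(\operatorname{rk}X-\operatorname{rk}Y)$ for all $Y\subseteq X$ (Edmonds, 1965a,b).

**(F3)** A point in the independence polytopes of two matroids is the marginal vector of a random common independent set (Edmonds, 1970).

**(F4)** For each integer $b\ge2$ there are $b^2$-regular graphs on arbitrarily large numbers $N$ of vertices in which every vertex set $V$ spans at most $b^2|V|^2/(2N)+b|V|$ edges. This is the expander mixing lemma for the bipartite Ramanujan graphs of Marcus, Spielman and Srivastava (2015).

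**(F5)** A sum $Z$ of independent Bernoulli variables satisfies $\Pr[Z\ge s]\le2^{-s}$ for $s\ge6\,\mathbb EZ$ (the Chernoff bound). Every hypergeometric variable has the law of such a sum (Vatutin and Mikhailov, 1982).

### 2.1. Structural Analysis of Nearly Additive Payoffs

In Observation 1 and Lemmas 1–3, $f$ has synergy at most 1. The aim is to show that the expected payoff of a random attack is almost determined by its marginals.

**Observation 1.** Suppose there is a function $\Psi$ such that $|\mathbb Ef(A)-\Psi(\alpha)|\le K$ for every random independent set $A$, where $\alpha$ is its marginal vector. Then $\operatorname{dist}(f)\le2K$.

Indeed, by linear programming duality, $\operatorname{dist}(f)$ is the maximum of $\sum_Sc_Sf(S)$ subject to $\sum_S|c_S|\le1$ and $\sum_Sc_S\mathbf 1_S=0$. Adding mass at $\emptyset$ turns the positive and negative parts of $c$ into two probability distributions with equal marginals.

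The main tool is the next lemma. Its recursion is modelled on the switching networks of Beneš (1965), with matroid intersection supplying the halving step.

**Lemma 1.** *If $A_1,\dots,A_n,B_1,\dots,B_n\in\mathcal I$ and $\sum_i\mathbf 1_{A_i}=\sum_i\mathbf 1_{B_i}$, then*
$$\Big|\sum_if(A_i)-\sum_if(B_i)\Big|\le544\,n\log 2n.$$

*Proof.* We show by induction that for $n=2^\ell$ the two averages differ by at most $272\ell$. Padding with empty sets then gives the lemma. The case $\ell=0$ is trivial.

Let $\ell\ge1$. Replace each target by as many parallel copies as its multiplicity in the common sum. The $A_i$ and the $B_i$ become two partitions of the set $\Omega$ of copies into independent sets. We evaluate $f$ on an independent set of copies through the underlying targets.

Let $M_A$ be the direct sum of the restrictions to the sets $A_{2i-1}\cup A_{2i}$, and define $M_B$ likewise. The unions of the odd-indexed and of the even-indexed $A_i$ are both independent in $M_A$. Hence $\frac12\mathbf 1_\Omega$ lies in its independence polytope, and the same holds for $M_B$. By (F3), there is a random $Z\subseteq\Omega$, independent in both matroids, that contains each copy with probability $1/2$. Put
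$$A_i'=Z\cap(A_{2i-1}\cup A_{2i}),\qquad B_i'=Z\cap(B_{2i-1}\cup B_{2i}).$$
For every outcome, these are two partitions of $Z$ into $n/2$ independent sets. By induction, their averages of $f$ differ by at most $272(\ell-1)$.

Apply (F1) to the subsets of $A_j$ to obtain an additive $x$. Since $\mathbb E\,x(Z\cap A_j)=x(A_j)/2$,
$$|\mathbb Ef(Z\cap A_j)-f(A_j)/2|\le45+45/2.$$
One use of the synergy bound now shows that $\mathbb Ef(A_i')$ is within 136 of $(f(A_{2i-1})+f(A_{2i}))/2$. The same holds for $B_i'$. Averaging over $i$ completes the induction. ∎

**Lemma 2.** $\operatorname{dist}(f)=O(\log 2k)$.

*Proof.* Let $A$ be a random independent set with marginals $\alpha$, so that $\alpha(X)\le\operatorname{rk}X$ for all $X$. Draw $k^2$ independent samples $A_i$ of $A$. Pad each with blanks to length $k$, shuffle it uniformly, and write it as a row of a $k^2\times k$ array. Each column consists of $k^2$ independent entries, equal to $t$ with probability $\alpha_t/k$. In particular, the law of a column depends only on $\alpha$.

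For every possible column $c$, fix a partition of its nonblank entries into the least possible number $\chi(c)\le k^2$ of independent sets. Let $\Phi(c)$ be the sum of $f$ over these sets.

We bound $\chi$ by a sampling argument like that of Karger (1998). Suppose $\chi(c)>6k+1$. By (F2), for some $j\ge1$ there are $j$ positions whose entries span at least $6kj$ of the other nonblank entries. Given the entries in $j$ fixed positions, each other entry lies in their span with probability at most $j/k$, so the expected number is at most $kj$. By (F5) and a union bound,
$$\Pr[\chi(c)>6k+1]\le\sum_{j\ge1}(k^22^{-6k})^j\le k^{-2}.$$
Thus $\mathbb E\chi(c)\le8k$.

The rows and the pieces of the columns $c_1,\dots,c_k$ decompose the same multiset. Pad with empty sets and apply Lemma 1 with $n=\max\{k^2,\sum_j\chi(c_j)\}$. Here $n\le k^3$ and $\mathbb En\le9k^2$, so
$$|k^2\,\mathbb Ef(A)-k\,\mathbb E\Phi(c_1)|=O(k^2\log 2k).$$
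Observation 1 applies with $\Psi(\alpha)=\mathbb E\Phi(c_1)/k$. ∎

**Lemma 3.** *If $T$ is a union of $b\ge2$ independent sets, then $\operatorname{dist}(f)=O(\log b)$.*

*Proof.* Let $A$ be a random independent set with marginals $\alpha$. We first build an additive function from $\alpha$ alone.

Put $n_t=\lfloor b\alpha_t\rfloor+1$. Then $n(X)\le b\alpha(X)+|X|\le2b\operatorname{rk}X$. By (F2), there are independent sets $I_1,\dots,I_{2b}$ such that $t$ belongs to exactly $n_t$ of them. Let $x^j$ be given by (F1) on $I_j$, and set
$$y_t=\frac1{n_t}\sum_{j:\,t\in I_j}x_t^j.$$
It suffices to prove that $|\mathbb E(f-y)(A)|=O(\log b)$, since Observation 1 then applies with $\Psi(\alpha)=y\cdot\alpha$.

*Balancing the samples.* Take a graph from (F4) and place an independent sample $A_e$ of $A$ on each edge. Call the outcome *good* if, for every target $t$ and vertex set $V$, at most $3bn_t|V|$ edges inside $V$ have $t\in A_e$.

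For $|V|\le N/b$, this inequality follows from (F4). For larger $V$, the count has mean at most $\alpha_tb^2|V|/2\le bn_t|V|/2$. By (F5), the inequality then fails with probability at most $2^{-3N}$. The outcome is therefore good with probability at least $1-m2^{-2N}$.

Fix a good outcome. For each $t$, Hall's theorem assigns every edge with $t\in A_e$ to one of its endpoints so that no vertex receives more than $3bn_t$ edges. These assignments split each $A_e$ into two parts $A_{e,v}$, one at each endpoint. At any vertex $v$, target $t$ occurs in at most $3bn_t$ of the $b^2$ parts.

*Regrouping at a vertex.* Deal the copies of $t$ at $v$ cyclically to the $n_t$ indices $j$ with $t\in I_j$, starting from a uniformly random one. Each index receives at most $3b$ copies, and a $1/n_t$ share in expectation. The copies dealt to $j$ can be arranged into $3b$ subsets of $I_j$. This gives $6b^2$ independent sets in all.

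By Lemma 1, their total $f$-value is within $O(b^2\log b)$ of $\sum_{e\ni v}f(A_{e,v})$. Replacing $f$ by the appropriate $x^j$ changes the total by at most $270b^2$. The new total has expectation $\sum_{e\ni v}y(A_{e,v})$ over the deal. Hence
$$\Big|\sum_{e\ni v}(f-y)(A_{e,v})\Big|=O(b^2\log b).$$

Sum over the vertices and rejoin the two parts of each $A_e$, at a cost of at most 1 per edge. There are $Nb^2/2$ edges, so on a good outcome the average of $(f-y)(A_e)$ has absolute value $O(\log b)$. This average is always bounded by $\|f-y\|$, and its expectation is $\mathbb E(f-y)(A)$. Let $N\to\infty$. ∎

**Lemma 4.** *There is a function $f$ of synergy at most 1 such that, for every additive $x$, some bases $B_1,B_2$ satisfy*
$$(f-x)(B_2)-(f-x)(B_1)\ge\log(h/2).$$

*Proof.* Let $I_1,\dots,I_h$ be disjoint bases of a set $X$ of rank $n\ge h$. Choose $J$ so that $I_1\cup J$ is a base of $M$ and $J\cap X=\emptyset$. For $S\in\mathcal I$, put $s_i=|S\cap I_i|$ and $s=\sum_is_i\le n$. Define
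$$f(S)=\frac1n\sum_{i:\,s_i>0}s_i\log\frac s{s_i}.$$
The entropy of a mixture of two distributions exceeds the weighted average of their entropies by an amount in $[0,1]$. Hence $\delta(f)\le1$.

The base $I_i\cup J$, with $i$ uniformly random, has $f$-value 0. On $\bigcup_iI_i$, the constant vector $1/h$ lies in the independence polytope of $M$. It also lies in that of the partition matroid defined by $s_i\le\lceil n/h\rceil$. By (F3), it is the marginal vector of a random common independent set $Z$.

Since $\mathbb E|Z|=n$, the set $Z$ is almost surely a base of $X$. Its counts satisfy $s_i\le2n/h$, so $f(Z\cup J)\ge\log(h/2)$. The random bases $I_i\cup J$ and $Z\cup J$ have equal marginals, and therefore equal expected values of $x$. ∎

**Theorem 1.** *Every set function on $\mathcal I$ satisfies*
$$\operatorname{dist}(f)=O\big(\delta(f)\log 2h\big).$$
*For every matroid of rank at least two, the supremum of $\operatorname{dist}(f)$ over $\delta(f)\le1$ is $\Theta(\log 2h)$.*

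*Proof.* By scaling, assume $\delta(f)\le1$. Put $b=h+1$. As in the principal partition of a matroid, let $X$ maximize $|X|-b\operatorname{rk}X$.

Comparing $X$ with its subsets and using (F2) shows that $X$ contains $b$ disjoint bases of $M|X$. The definition of $h$ then forces $\operatorname{rk}X\le h$. Comparing $X$ with its supersets gives, for $Y\subseteq T\setminus X$,
$$|Y|\le b\big(\operatorname{rk}(X\cup Y)-\operatorname{rk}X\big)\le b\operatorname{rk}Y.$$
Thus $T\setminus X$ is a union of $b$ independent sets.

Apply Lemma 2 on $X$ and Lemma 3 on $T\setminus X$, omitting a part if it is empty. The upper bound follows because $|f(S)-f(S\cap X)-f(S\setminus X)|\le1$.

Lemma 4 gives the lower bound $\frac12\log(h/2)$. In rank at least two, there is also a function of synergy exactly 1, and its distance is at least $1/3$. ∎

**Example 1.** The logarithmic bound fails for general downward-closed families. Let the feasible sets be the subsets of single rows or single columns of a $k\times k$ grid. Put $f(S)=|S|-1$ on nonempty subsets of rows and $f(S)=0$ on subsets of columns. The synergy is at most 1. A random row and a random column have equal marginals, so $\operatorname{dist}(f)\ge(k-1)/2$.

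### 2.2. Interchangeability of Approximate Equilibria

Consider an additive game with single-target stakes $a_t=\Delta_a(\{t\})$ and $d_t=\Delta_d(\{t\})$. Here we allow zero stakes, and assume
$$0\le d_t\le a_t\le\kappa d_t\qquad(t\in T).\tag{1}$$
Payoffs depend only on the attack marginals $\alpha$ and the coverage marginals $\beta$. Let $R_a(\alpha,\beta)$ and $R_d(\alpha,\beta)$ be the players' gains from switching to a best response, and put $R=R_a+R_d$.

**Theorem 2.** *In an additive game satisfying (1), any two profiles satisfy*
$$R(\alpha,\bar\beta)+R(\bar\alpha,\beta)\le\kappa^2\big[R(\alpha,\beta)+R(\bar\alpha,\bar\beta)\big].$$

*Proof.* For $i\in\{a,d\}$, write
$$\varepsilon_i=R_i(\alpha,\beta)+R_i(\bar\alpha,\bar\beta),\qquad\varepsilon_i'=R_i(\alpha,\bar\beta)+R_i(\bar\alpha,\beta).$$
Put $x=\alpha-\bar\alpha$ and $y=\beta-\bar\beta$, so that $\sum_ty_t=0$. Write $a_t=\theta_td_t$ with $\theta_t\in[1,\kappa]$.

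*The defender.* Let $w_t=d_t\alpha_t$, and let $\mu$ be the $k_d$-th largest entry of $w$. Define $\bar w,\bar\mu$ from $\bar\alpha$ in the same way, and put $\nu=\mu-\bar\mu$. The function $r(z,s)=\max\{s,0\}-zs$ is nonnegative for $z\in[0,1]$. Every coverage vector $\beta'$ satisfies $R_d(\alpha,\beta')=\sum_tr(\beta'_t,w_t-\mu)$. Hence the nonnegative numbers
$$\eta_t=r(\beta_t,w_t-\mu)+r(\bar\beta_t,\bar w_t-\bar\mu),\qquad\eta_t'=r(\bar\beta_t,w_t-\mu)+r(\beta_t,\bar w_t-\bar\mu)$$
sum to $\varepsilon_d$ and $\varepsilon_d'$ respectively. Since $\eta_t'-\eta_t=d_tx_ty_t-\nu y_t$,
$$a_tx_ty_t\ge\eta_t'-\kappa\eta_t+\theta_t\nu y_t.\tag{2}$$

*The attacker.* Let $g_t=U_a^u(\{t\})-a_t\beta_t$, and define $\bar g$ from $\bar\beta$. Write $\varphi(g)$ for the maximum $g$-weight of a base. Then $R_a(\alpha,\beta)=\varphi(g)-\alpha\cdot g$, and therefore
$$\varepsilon_a'=\varepsilon_a-\sum_ta_tx_ty_t.\tag{3}$$

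For nonnegative $g$, the greedy algorithm gives $\varphi(g)=\int_0^\infty\operatorname{rk}\{t:g_t>s\}\,ds$. Submodularity of the rank yields
$$\varphi(g)+\varphi(\bar g)\ge\varphi(g\vee\bar g)+\varphi(g\wedge\bar g),$$
where $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. Adding a constant to all coordinates extends this to arbitrary vectors.

Let $P=\{t:y_t>0\}$ if $\nu\ge0$, and $P=\{t:y_t<0\}$ otherwise. Exchange the coordinates of $g$ and $\bar g$ on $P$, obtaining $g'$ and $\bar g'$. These are $g\vee\bar g$ and $g\wedge\bar g$ in some order. Thus $\varphi(g)+\varphi(\bar g)\ge\alpha\cdot g'+\bar\alpha\cdot\bar g'$, which says
$$\varepsilon_a\ge\sum_{t\in P}a_tx_ty_t.\tag{4}$$

*Combining the bounds.* The numbers $\nu y_t$ are nonnegative on $P$; call their sum $Y$. Off $P$ they are nonpositive and sum to $-Y$. Summing (2) over $P$ and using (4) gives $Y\le\varepsilon_a+\kappa\varepsilon_d$. Summing (2) over $T$ and using (3) gives
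$$\varepsilon_a'+\varepsilon_d'\le\varepsilon_a+\kappa\varepsilon_d+(\kappa-1)Y\le\kappa(\varepsilon_a+\kappa\varepsilon_d).\qquad∎$$

For two exact equilibria and a uniform matroid, this recovers the interchangeability theorem of Korzhyk, Conitzer and Parr (2011).

**Example 2.** The factor in Theorem 2 must grow with $\kappa$. Let the attacker choose two of three targets, with $k_d=1$, $U_a^u=(1,1,2)$, $a=(1,\kappa,\frac12)$ and $d=(1,1,\frac12)$. The profile $\bar\alpha=(\frac12,\frac12,1)$, $\bar\beta=(0,0,1)$ is an equilibrium. The profile $\alpha=(1,0,1)$, $\beta=(\kappa,1,0)/(\kappa+1)$ has regret $1/(\kappa+1)$, while $R(\alpha,\bar\beta)=1/2$.

## 3. Optimal Projection onto Additive Games

We now turn bounds on payoffs into bounds on equilibria. A projection need not preserve (1), so we *clip* its output. Keep the uncovered payoffs, replace $a_t$ by $a_t'=\max\{a_t,0\}$, and move $d_t$ to the nearest point of $[a_t'/\kappa,a_t']$. The clipped game satisfies (1), and a game that already satisfies (1) is unchanged.

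Two games are *$\varepsilon$-close* if corresponding payoff functions differ by at most $\varepsilon$ in norm.

**Lemma 5.** *Let $G$ satisfy Assumption 1, and let $\bar G$ be additive and $\varepsilon$-close to $G$.*

1. *If both games are zero-sum, the value error is at most $2\varepsilon$ and the strategy error is at most $4\varepsilon$.*
2. *If $\bar G$ satisfies (1), the strategy error is at most $12\kappa^2\varepsilon$.*
3. *The clipped version of $\bar G$ is $7\varepsilon$-close to $G$.*

*Proof.* At every profile, each player's payoffs in the two games differ by at most $2\varepsilon$.

For part 1, the minimax values therefore differ by at most $2\varepsilon$. The strategy $\bar q$ guarantees the defender, in $G$, her value in $\bar G$ minus $2\varepsilon$.

For part 2, the marginals $(\alpha,\beta)$ of $(p,q)$ have total regret at most $8\varepsilon$ in $\bar G$. The marginals $(\bar\alpha,\bar\beta)$ of $(\bar p,\bar q)$ have regret zero. Theorem 2 gives
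$$R(\alpha,\bar\beta)\le8\kappa^2\varepsilon.\tag{5}$$
The defender's regret at $(p,\bar q)$ in $G$ is thus at most $8\kappa^2\varepsilon+4\varepsilon$. This regret is the strategy error.

For part 3, $a$ and $d$ are within $2\varepsilon$ of $\Delta_a$ and $\Delta_d$. Fix $S\in\mathcal I$ and let $S_0=\{t\in S:a_t<0\}$. Since $\Delta_a(S_0)\ge0$,
$$0\le a'(S)-a(S)=-a(S_0)\le2\varepsilon.$$
Hence $\|a'-\Delta_a\|\le4\varepsilon$. Let $S_1$ and $S_2$ be the subsets of $S$ on which $d$ is lowered and raised. Assumption 1 gives
$$d(S_1)-a'(S_1)\le6\varepsilon,\qquad a'(S_2)/\kappa-d(S_2)\le6\varepsilon.$$
These two changes have opposite signs, so each covered payoff function moves by at most $6\varepsilon$. ∎

**Theorem 3.** *Let $M$ have packing index $h$.*

1. *Let $G$ satisfy Assumption 1 and have synergy at most $\delta$. The clipped game $\Pi_\infty G$ has strategy error $O(\kappa^2\delta\log 2h)$. If $G$ is zero-sum, both errors are $O(\delta\log 2h)$, with or without clipping.*
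2. *For every projection $\Pi$, every $\delta>0$ and each of the two errors, there is a zero-sum game $G$ on $M$, for some $k_d$ and with synergy at most $\delta$, on which that error of $\Pi G$ is at least $\delta(\log h-5)/12$. Clipping does not change this $\Pi G$.*

*Proof.* Part 1 follows from Theorem 1 and Lemma 5, since projection and clipping preserve zero-sum games.

For part 2, assume $h>32$, as otherwise there is nothing to prove. Let $f$ be $\delta$ times the function of Lemma 4, and put $\psi=f-\Pi f$. Then $\Pi\psi=0$ and $\delta(\psi)\le\delta$. Some bases satisfy $\psi(B_2)-\psi(B_1)\ge\delta\log(h/2)$.

We first locate a comparable gap inside a single base. Let $\omega$ be the maximum of $\psi(S)-\psi(S')$ over subsets $S,S'$ of a common base with $1\le|S|=|S'|\le k/2$.

Suppose $S_1\subseteq B_1$ and $S_2\subseteq B_2$ both have size $j$, with $1\le j\le k/2$. Extend $S_1$ to a base using elements of $B_2$. This base contains a $j$-subset $S_3$ of $B_2$. Comparing both sets with $S_3$ gives $\psi(S_2)-\psi(S_1)\le2\omega$. Now split each of $B_1,B_2$ into two sets of size $\lfloor k/2\rfloor$ and at most one singleton. We obtain $\delta\log(h/2)\le6\omega+4\delta$, that is,
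$$\omega\ge\delta(\log h-5)/6.$$

Let subsets $S,S'$ of a base $B$ attain $\omega$, and set $k_d=k-|S|$. For parameters $\gamma,W,L>0$, define a zero-sum game by
$$U_a^c(X)=L|X\cap B|,\qquad U_a^u=U_a^c+w+\psi,\qquad w(X)=W|X|+\gamma|X\setminus S|.$$
Its projection is the same game with $\psi$ deleted, which satisfies (1).

Given $\gamma$, take $W>\gamma k+2\|\psi\|$, so the stakes are positive. Then take $L$ so large that $B$ is strictly dominant for the attacker in both games. In both, a best response covers only targets of $B$ and leaves $|S|$ of them exposed. In $\Pi G$, the exposed set must be $S$.

In $G$, the defender could expose $S'$ instead. The strategy error is therefore at least $\omega-\gamma k$, which exceeds $\omega/2$ for small $\gamma$.

For $\gamma>2\|\psi\|$, she exposes $S$ in both games, and the value error is $|\psi(S)|$. The same construction with $S'$ gives value error $|\psi(S')|$. One of these is at least $\omega/2$. ∎

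This gives the following classification.

**Corollary 1.** *Fix $\kappa\ge1$ and a class of attacker matroids. There are projections whose clipped games have strategy error at most a constant times the synergy, over all games on the class satisfying Assumption 1, if and only if the packing index is bounded on the class. For zero-sum games, the same criterion governs the value error.*

**Example 3.** In general-sum games, the value error cannot be bounded in terms of $\delta$, $\kappa$ and $M$. Take $m=2$, $k=k_d=1$ and
$$U_a^u=(3,2),\quad U_a^c=(2,1),\quad U_d^c=(-1,-L),\quad U_d^u=(-2,-L-1).$$
This game has $\delta=0$ and $\kappa=1$, and is its own projection. Covering target 1 forms an equilibrium with every $\alpha_1\in[\frac12,1]$. The defender's payoff ranges from $-1-L/2$ to $-1$.

**Remark 1.** One can still locate the general-sum equilibrium payoff. In the setting of Lemma 5(2), $v_d(p,q)$ is within $14\kappa^2\varepsilon$ of $\bar v_d(\alpha,\bar\beta)$ for some $\alpha$ satisfying (5). For fixed $\bar\beta$, these $\alpha$ form a polytope. Two linear programs over it therefore bracket the defender's payoff in every equilibrium of $G$.

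## 4. Nearest Additive Games

In this section, $M$ is uniform with $k\le m/2$, and $\Lambda=\min\{k,\sqrt m\}$. For $H\in\mathcal I$, define the additive function
$$\ell_H(S)=|S\cap H|-|S||H|/m.$$
For a set function $g$, let $G(g)$ be the zero-sum game with $k_d=k$, $U_a^u=g$ and $U_a^c(S)=g(S)-|S|/2$. Both lower bounds below use these games.

**Lemma 6.** *Suppose $|H|=k$ and $\|g-\ell_H\|\le\tau$. Then $G(g)$ has synergy at most $3\tau$, and its value to the attacker is within $2\tau$ of $k/2-k^2/m$. For every equilibrium $(p,q)$ and every defender strategy $\bar q$,*
$$v_d(p,q)-v_d(p,\bar q)\ge\tfrac12\big(k-\mathbb E_{\bar q}|D\cap H|\big)-16\tau.$$

*Proof.* The synergy bound is immediate. The attacker's payoff is within $2\tau$ of $u(A,D)-k^2/m$, where $u(A,D)=|A\cap H|-|A\cap D|/2$. The pair $(H,H)$ is a saddle point of $u$ with value $k/2$, which gives the claim about the value.

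Since $p$ guarantees the value, $u(p,H)\ge k/2-4\tau$. Hence $\mathbb E_p|A\setminus H|\le8\tau$. Using $|A\cap D|\le|D\cap H|+|A\setminus H|$, we get
$$u(p,\bar q)\ge k-\tfrac12\mathbb E_{\bar q}|D\cap H|-12\tau.$$
Subtract $k/2$ and allow a further $4\tau$ for returning to $G(g)$. ∎

**Theorem 4.** *For the uniform matroid with $k\le m/2$, every set function satisfies $\|f-\Pi_2f\|=O(\Lambda\,\delta(f))$. Hence, for games of synergy at most $\delta$:*

1. *In zero-sum games, both errors of the nearest additive game are $O(\Lambda\delta)$. Under Assumption 1, its clipped version has strategy error $O(\kappa^2\Lambda\delta)$.*
2. *In some zero-sum game, both errors are at least $(\Lambda/24-6)\delta$.*

*Proof.* Let $Z$ be uniform on $\mathcal I$. The binomial coefficients increase up to $k$, so $\mathbb E|Z|\ge k/2$. Use the inner product $\mathbb E[f(Z)f'(Z)]$. Additive functions whose coefficients sum to zero are orthogonal to the cardinality function. On them, the inner product is $\sigma$ times the Euclidean one, where
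$$\sigma=\frac{\mathbb E[|Z|(m-|Z|)]}{m(m-1)}\ge\frac k{4m}.$$
It follows that
$$(\Pi_2f)(A)=|A|\,\frac{\mathbb E[f(Z)|Z|]}{\mathbb E|Z|^2}+\frac{\mathbb E[f(Z)\ell_A(Z)]}{\sigma}.\tag{6}$$

Given $|Z|$, the variable $|Z\cap A|$ is hypergeometric with mean and variance at most $k^2/m$, and $\ell_A(Z)$ is its centered version. Thus $\mathbb E|\ell_A(Z)|\le\min\{2k^2/m,\,k/\sqrt m\}$, and
$$\|\Pi_2f\|\le(2+8\Lambda)\|f\|.\tag{7}$$

*Upper bound.* Fix $A\in\mathcal I$. Let $f^A$ be the average of $f$ over all permutations of $T$ that preserve $A$. Averaging changes neither $f(A)$ nor $(\Pi_2f)(A)$, and does not increase synergy.

On subsets of $A$, the function $f^A$ depends only on cardinality. By (F1) and averaging, it is within $45\delta(f)$ of a multiple of cardinality there. The same holds on independent subsets of $T\setminus A$, by applying (F1) to one $k$-subset. Hence $\operatorname{dist}(f^A)\le91\delta(f)$. Applying (7) to the difference between $f^A$ and its best additive approximation gives
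$$|f(A)-(\Pi_2f)(A)|\le91(3+8\Lambda)\,\delta(f).$$
Lemma 5 now gives part 1.

*Lower bound.* Fix $H$ of size $k$, write $\ell=\ell_H(Z)$, and set
$$\tau=\frac{\mathbb E\ell^2}{\mathbb E|\ell|},\qquad g=\ell_H-\tau\operatorname{sgn}\ell_H.$$
A centered sum of independent Bernoulli variables with variance $s^2$ has fourth moment at most $s^2+3s^4$. By Hölder's inequality and (F5), applied conditionally on $|Z|$,
$$\tau^2\le\mathbb E\ell^4/\mathbb E\ell^2\le1+3k^2/m.$$
Thus $\tau\le2k/\Lambda$.

By symmetry, $\Pi_2g$ is a combination of $\ell_H$ and cardinality. The choice of $\tau$ makes $g$ orthogonal to $\ell_H$. Therefore $(\Pi_2g)(S)=\lambda|S|$, where
$$|\lambda|k\le\tau k\,\mathbb E|Z|/\mathbb E|Z|^2\le2\tau.$$

In $\Pi_2G(g)$, the attacker receives $\lambda k-|A\cap D|/2$. The value is $\lambda k-k^2/(2m)$, and every optimal defense has uniform marginals. Such a defense has $\mathbb E|D\cap H|=k^2/m\le k/2$. By Lemma 6, the strategy error is at least $k/4-16\tau$ and the value error is at least $k/4-4\tau$. Multiplying all payoffs by $\delta/(3\tau)$ proves part 2. ∎

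When $m=k^2$, the worst-case zero-sum error thus grows like $k\delta$ for $\Pi_2$ and like $\delta\log k$ for $\Pi_\infty$. When $m=2k$, it grows like $\delta\sqrt k$ for $\Pi_2$ and stays $O(\delta)$ for $\Pi_\infty$.

The advantage of $\Pi_2$ is that it can be estimated by sampling. After subtracting the additive function defined by the singleton values, we have $\|f\|\le k\delta$. By (6), each coefficient of $\Pi_2f$ is then the mean of a variable bounded by $O(m\delta)$. Polynomially many payoff queries estimate all coefficients within $\delta/k$ with high probability, which preserves the upper bounds of Theorem 4. No method does much better with so few queries.

**Theorem 5.** *Let $M$ be uniform with $k\le m/2$, and let $\delta>0$. Suppose a randomized algorithm evaluates the payoff functions at most $N\ge2$ times and outputs a defender strategy $\bar q$. There is a zero-sum game of synergy at most $\delta$ in which, for every equilibrium $(p,q)$,*
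$$\mathbb E\big[v_d(p,q)-v_d(p,\bar q)\big]\ge\Big(c\min\Big\{\frac k{\log N},\sqrt{\frac m{\log N}}\Big\}-6\Big)\delta,$$
*where $c>0$ is an absolute constant.*

*Proof.* Choose a uniformly random $k$-set $H$, and put $\tau=C(\log N+k\sqrt{(\log N)/m})$. For a sufficiently large absolute constant $C$, (F5) and Bernstein's inequality give
$$\Pr[|\ell_H(S)|>\tau]\le1/(4N)$$
for every fixed $S\in\mathcal I$. Define $g_H(S)=0$ if $|\ell_H(S)|\le\tau$, and $g_H(S)=\ell_H(S)$ otherwise. Then $\|g_H-\ell_H\|\le\tau$. By a change of units, we may assume $\delta=3\tau$.

Fix the algorithm's random bits and run it on $G(0)$. The queries and output of this run are independent of $H$. With probability at least $3/4$, the run on $G(g_H)$ is identical. The strategy output on $G(g_H)$ therefore covers, in expectation, at most $k^2/m+k/4\le3k/4$ targets of $H$.

Averaging over the random bits, some fixed $H$ satisfies the same bound. For that $H$, Lemma 6 gives expected loss at least $k/8-16\tau\ge(k/(24\tau)-6)\delta$. ∎

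## 5. Conclusion

For a matroid attacker and a homogeneous defender, the packing index determines how much local non-additivity can cost the best projection. The cost is logarithmic in that index. Approximate interchangeability carries the guarantee for the defender's strategy to general-sum games, with a factor that depends only on the stakes. In the standard model with $k\le m/2$, the nearest additive game can be much worse than the best projection, although it is nearly optimal when only polynomially many payoffs can be evaluated.

Three questions remain open:

- The optimal factor in Theorem 2 lies between $(\kappa+1)/2$ and $\kappa^2$. What is its order?
- Which attacker constraints beyond matroids admit a logarithmic bound? Example 1 shows that some do not.
- Can the logarithmic gap between Theorems 4 and 5 be closed for all $k$?
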